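\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Which Entropy Budgets Can a Uniform Source Meet Exactly?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a distribution $p$ and a budget $R$, one can group consecutive symbols so as to make the entropy as large as possible without exceeding $R$. We ask which budgets are met exactly when $p$ is uniform on $N$ symbols, that is, which numbers are entropies of histograms of $N$ samples. A number $R>0$ occurs for some $N$ if and only if a positive integer power of $2^R$ is rational. For a given $N$ there are $\exp((2\pi/\sqrt3+o(1))\sqrt{N/\ln N})$ such budgets. Recognizing them, with $N$ in unary and $R$ given exactly, is NP-complete. We solve this problem in time $2^{O((N\log N)^{1/3})}$ and show that, under the Exponential Time Hypothesis (ETH), the exponent is optimal up to logarithmic factors. For arbitrary $p$ with probabilities that are multiples of $1/N$, the known dynamic program takes time $2^{O(\sqrt{N/\log N})}$, and under ETH this exponent is optimal up to a constant factor.
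\end{abstract}

\section{Introduction}
Let $p=(p_1,\dots,p_n)$ be a probability distribution, and let $H(\cdot)$ be the Shannon entropy in bits. Cutting $p$ into segments of consecutive entries and summing each segment produces a \textit{contiguous aggregation} of $p$. We write $CA(p)$ for the set of these aggregations. Bruno and Vaccaro \cite{BV} introduced the problem of computing
\begin{equation}\label{eq:opt}
OPT(p,R)=\max\{H(q): q\in CA(p),\ H(q)\le R\}.
\end{equation}
We say that $p$ \textit{meets} the budget $R$ if $OPT(p,R)=R$. Our question is which budgets are met by the simplest source, the uniform distribution $u_N$ on $N$ symbols.

An $N$-\textit{type} is a distribution $k/N$, where $k=(k_1,\dots,k_m)$ is a list of positive integers, called \textit{parts}, with sum $N$. The set $CA(u_N)$ consists of all $N$-types. Put
\[
\Pi(k)=\prod_{i}k_i^{k_i},\qquad R(N,Q)=\log_2N-\frac1N\log_2Q,
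\]
so that
\begin{equation}\label{eq:H}
H(k/N)=R(N,\Pi(k)).
\end{equation}
For an $N$-type, a budget $R\in[0,\log_2N]$ allows the same aggregations as $R(N,Q)$ with $Q=\lceil N^N2^{-NR}\rceil$. In algorithmic statements we therefore give $N$ in unary and specify the budget by an integer $1\le Q\le N^N$, written in binary.

The problem \textsc{Exact Budget} asks whether a given $N$-type $p$ meets $R(N,Q)$. The problem \textsc{Entropy Recognition} is the case $p=u_N$: is there a list $k$ with sum $N$ and $\Pi(k)=Q$? Both problems are in NP, since $\Pi(k)$ has $O(N\log N)$ bits.

\subsection{Our Results}
In Section \ref{sec:budgets} we show that $R>0$ is met by some uniform source if and only if $2^{bR}$ is rational for some integer $b\ge1$. We also determine, asymptotically, the logarithm of the number of budgets met by $u_N$.

In Section \ref{sec:alg} we prove that the dynamic program of \cite{BV} takes time $2^{O(\sqrt{N/\log N})}$ on $N$-types. We then solve \textsc{Entropy Recognition} in time $2^{O((N\log N)^{1/3})}$.

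Section \ref{sec:lower} contains the lower bounds. Under the Exponential Time Hypothesis (ETH), \textsc{Exact Budget} cannot be solved in time $2^{o(\sqrt{N/\log N})}$. Our main result is that \textsc{Entropy Recognition} is NP-complete and, under ETH, cannot be solved in time $2^{O(N^{1/3}/\log^{21}N)}$. Thus the budget alone can make (\ref{eq:opt}) hard. Under ETH, the right power of $N$ in the exponent for deciding whether a budget is met is $1/2$ for arbitrary $N$-types and $1/3$ for the uniform source.

\section{Motivations and Related Work}
Problem (\ref{eq:opt}) asks for the most informative scalar quantizer of a given rate. The paper \cite{BV} gives two greedy approximation algorithms and a dynamic program with worst-case time exponential in $n$, and it conjectures that the problem is NP-hard. Our main result implies that hardness holds even for uniform $p$. The version without contiguity is studied in \cite{ECK,BV2}, and \cite{BV2} proves it NP-hard for general input distributions. The two versions coincide for $u_N$, so our results on the uniform source apply to both. Earlier reductions for entropy optimization \cite{KSS} write the numbers of a \textsc{Subset Sum} or \textsc{3-Partition} instance into the probabilities, which a uniform source does not permit.

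\textsc{Entropy Recognition} also asks whether a stated value of the Shannon diversity index can come from a sample of size $N$. Moon and Rosenberg \cite{MR} showed that the number of possible values grows faster than every polynomial. The lower bound by partitions into primes in Theorem \ref{th:count} is known \cite{MR,OEIS}; we supply the matching upper bound.

ETH lower bounds for packing numbers into bins appear in \cite{JLL,Dhar}. We need a version in which the numbers are distinct primes of nearly linear size, and we prove it here. The proof borrows three classical devices: the Bene\v{s} network \cite{Benes}, greedy covering by translates \cite{Lorentz}, and the greedy construction of Sidon sets.

\section{The Attainable Budgets}\label{sec:budgets}
The letter $\ell$ always denotes a prime, and $v_\ell(z)$ is the exponent of $\ell$ in the positive rational $z$. For a list $k$ we write
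\begin{equation}\label{eq:e}
e_\ell=v_\ell(\Pi(k))=\sum_i k_i\,v_\ell(k_i).
\end{equation}
The following facts are immediate from (\ref{eq:e}).

\begin{lemma}\label{lem:basic}
For every list $k$ of positive integers:
\begin{enumerate}
\item $e_\ell$ is a multiple of $\ell$;
\item every part divisible by $\ell$ is at most $e_\ell$;
\item $\sum_\ell e_\ell=\sum_i k_i\,\omega(k_i)$, where $\omega$ counts prime factors with multiplicity.
\end{enumerate}
\end{lemma}

We first let $N$ vary. In this case the necessary condition that follows from (\ref{eq:H}) is also sufficient. For instance, some rational distribution has entropy exactly $1/1000$.

\begin{theorem}\label{th:char}
A number $R>0$ is met by $u_N$ for some $N$ if and only if $2^{bR}$ is rational for some integer $b\ge1$.
\end{theorem}
\begin{proof}
For necessity, take $b=N$ in (\ref{eq:H}). Conversely, let $2^{bR}=s/t$ with $s,t$ positive integers. It suffices to build a finite rational distribution of entropy $R$. Choose a multiple $K\ge3$ of $bst$ so large that, with $P=K(K-1)$,
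\[
R'=R-\frac{K-1}{K}\log_2\frac{K}{K-1}-\frac4K\log_2P>0.
\]
Then $z=2^{KR'}>1$ is rational and involves only primes that divide $P$.

Let $g\ge2$ be a large integer. Take one mass $1-1/K$ and $\lfloor z^g/(Kg)\rfloor$ masses $z^{-g}$. The latter have total $(1-\gamma)/(Kg)$, where $0\le\gamma<Kgz^{-g}$, and they contribute $(1-\gamma)R'$ to the entropy. The remaining mass $\rho$ lies in $(0,1/K]$.

Choose $J\ge1$ such that $P^Jz^{-g}$ is an integer. Then so is $P^J\rho$, and we can write $\rho-P^{-J}=\sum_{j=1}^Jd_jP^{-j}$ with digits $0\le d_j<P$. Add $d_j$ masses $P^{-j}$ for each $j$, and one spare mass $P^{-J}$. These contribute $\sigma\log_2P$, where
\[
\sigma=JP^{-J}+\sum_{i=1}^J\sum_{j=i}^Jd_jP^{-j}\le\frac1P+\rho+\frac1{P-1}\le\frac3K.
\]
The resulting distribution $q$ satisfies $R-H(q)=\sum_{\ell\mid P}c_\ell\log_2\ell$, with
\[
c_\ell=\frac{\gamma}{K}\,v_\ell(z)+\Big(\frac4K-\sigma\Big)v_\ell(P).
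\]
Since $\gamma\to0$ as $g\to\infty$, all $c_\ell$ are positive for large $g$. The numbers $\gamma/K$, $1/K$ and $\sigma$ are integer multiples of $P^{-J}$. Hence $M=\prod_{\ell\mid P}\ell^{P^Jc_\ell}$ is a positive integer. Splitting the spare mass into $M$ equal masses raises the entropy by $P^{-J}\log_2M=R-H(q)$.
\end{proof}

We now fix $N\ge2$ and put $y=(N\ln N)^{1/3}$. A prime is \textit{small} if it is at most $y$, and \textit{large} otherwise. A part is \textit{short} if it is at most $y^2$, and \textit{long} otherwise. A short part has at most one large prime factor, counted with multiplicity. The \textit{signature} of a list consists of its sum and of its exponents $e_\ell$ at the small primes. Signatures add when lists are concatenated.

\begin{lemma}\label{lem:few}
Among the lists with sum at most $N$, there are $2^{O(y)}$ lists of long parts and $2^{O(y)}$ distinct signatures.
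\end{lemma}
\begin{proof}
There is room for at most $N/y^2$ long parts, which gives at most $(N+1)^{N/y^2}=2^{O(y)}$ lists. There are $O(y/\log N)$ small primes, and each $e_\ell$ is at most $N\log_2N$. This gives the second bound.
\end{proof}

\begin{theorem}\label{th:count}
The number $V(N)$ of distinct entropies of $N$-types satisfies
\[
\ln V(N)=\Big(\frac{2\pi}{\sqrt3}+o(1)\Big)\sqrt{\frac{N}{\ln N}}.
\]
\end{theorem}
\begin{proof}
Let $W(N)$ be the number of multisets of primes with sum at most $N$. By the Hardy--Ramanujan estimate for partitions into primes \cite{HR}, we have $\ln W(N)\sim(2\pi/\sqrt3)\sqrt{N/\ln N}$. Distinct multisets of primes have distinct values of $\Pi$, and padding with ones does not change $\Pi$. Hence $V(N)\ge W(N)$.

Conversely, $\Pi(k)$ is determined by the long parts, the signature of the short parts, and the exponents that the short parts contribute at the large primes. By Lemma \ref{lem:basic}, these last exponents have the form $\ell m_\ell$. Each short part contributes to at most one of them, and it contributes its own size. Thus $\sum_\ell\ell m_\ell\le N$, and there are at most $W(N)$ choices for $(m_\ell)$. Lemma \ref{lem:few} gives $V(N)\le2^{O(y)}W(N)$, and $y=o(\sqrt{N/\ln N})$.
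\end{proof}

\section{Exact Algorithms}\label{sec:alg}
For each $m$ and $i$, the dynamic program of \cite{BV} stores the set of partial entropies, up to $R$, obtained by cutting $p_1,\dots,p_i$ into $m$ segments. It builds each set from earlier ones by appending a last segment. Theorem \ref{th:count} bounds the size of these sets.

\begin{theorem}\label{th:dp}
For an $N$-type $p$ and a budget $R(N,Q)$, the dynamic program solves (\ref{eq:opt}) in time
\[
V(N)N^{O(1)}=2^{O(\sqrt{N/\log N})}.
\]
\end{theorem}
\begin{proof}
Let $s=N(p_1+\dots+p_i)$. A stored value equals $\frac1N\log_2(N^s/\Pi(k))$ for a list $k$ with sum $s$, and we represent it by the integer $\Pi(k)$. Padding $k$ with ones shows that each set has at most $V(N)$ members. Appending a segment is an integer multiplication. The comparison with the budget reads $N^sQ\le N^N\Pi(k)$, and duplicates are removed by sorting. Since $n\le N$, the bound follows.
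\end{proof}

For the uniform source, the target $Q$ lets us treat the large primes one at a time. Let $G_0$ be the set of short parts with no large prime factor, including the part $1$. For each large prime $\ell\le N$, let $G_\ell$ be the set of short parts divisible by $\ell$. Let $\Sigma_0$ and $\Sigma_\ell$ be the sets of signatures of the lists with sum at most $N$ and parts in $G_0$ and $G_\ell$, respectively. The empty list is allowed. Algorithm \ref{alg} combines these sets.

\begin{algorithm}
\small
\caption{Recognize}\label{alg}
\KwIn{Integers $N$ and $Q$}
\lIf{$Q$ has a prime factor above $N$}{\Return no}
\ForEach{list $k'$ of long parts with sum $s\le N$ and $\Pi(k')\mid Q$}{
$Q'\gets Q/\Pi(k')$, \ $Z\gets\Sigma_0$\;
\ForEach{large prime $\ell\le N$}{
$Y\gets$ the signatures in $\Sigma_\ell$ with sum $v_\ell(Q')$\;
$Z\gets$ the signatures in $Z+Y$ with sum at most $N$\;
}
\lIf{$(N-s,(v_\ell(Q'))_{\ell\le y})\in Z$}{\Return yes}
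}
\Return no\;
\end{algorithm}

\begin{theorem}\label{th:alg}
Algorithm \ref{alg} solves \textsc{Entropy Recognition} in time $2^{O((N\log N)^{1/3})}$.
\end{theorem}
\begin{proof}
Once the long parts $k'$ are chosen, we need short parts with sum $N-s$ and $\Pi=Q'$. The sets $G_0$ and $G_\ell$ partition the short parts up to $N$. In a list of short parts, the exponent of a large prime $\ell$ equals the sum of the parts from $G_\ell$. The definition of $Y$ therefore enforces exactly the condition at $\ell$. The final test enforces the conditions on the sum and at the small primes.

Trial division by the primes up to $N$ takes polynomial time. Each of $\Sigma_0,\Sigma_\ell$ is found by starting from the zero signature and adding one part at a time until nothing new appears. By Lemma \ref{lem:few}, all sets have size $2^{O(y)}$, and the outer loop runs $2^{O(y)}$ times.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
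ETH states that there is a constant $c>0$ such that 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. By the Sparsification Lemma \cite{IPZ}, it excludes time $2^{o(\mu)}$ for formulas with $\mu$ clauses.

We reduce from the following form of three-dimensional matching (3DM). We are given disjoint sets $X_1,X_2,X_3$ of equal size and $\nu$ triples in $X_1\times X_2\times X_3$. Each element $x$ lies in $\deg(x)\in\{1,2,3\}$ triples. The question is whether there is a \textit{perfect matching}, that is, a set of triples covering every element exactly once. The next lemma is standard (see \cite{GJ,JLL}); we include the short argument for this particular form.

\begin{lemma}\label{lem:3dm}
3DM is NP-hard and, under ETH, cannot be solved in time $2^{o(\nu)}$.
\end{lemma}
\begin{proof}
For a variable with $d$ occurrences, create triples $(a_j,b_j,t_j)$ and $(a_{j+1},b_j,f_j)$, with $j$ taken modulo $d$. Call $t_j$ and $f_j$ \textit{tips}. Covering all $a_j,b_j$ exactly once leaves free either all $t_j$ (true) or all $f_j$ (false). For each clause create two new elements. Join them in a triple with the tip of each literal of the clause: $t_j$ or $f_j$ for the $j$-th occurrence of a variable, according to its sign. The formula is satisfiable if and only if disjoint triples cover all elements other than tips.

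Take three copies of this system, permuting the coordinates cyclically, and join the three copies of each tip in a new triple. A cover as above, repeated in all copies, extends to a perfect matching. Conversely, a perfect matching gives such a cover in each copy. The instance has the required form and $\nu=O(\mu)$.
\end{proof}

From now on we assume that $\nu$ exceeds a suitable absolute constant, since smaller instances can be solved directly.

\subsection{Arbitrary Types}
\begin{theorem}\label{th:types}
Under ETH, \textsc{Exact Budget} cannot be solved in time $2^{o(\sqrt{N/\log N})}$.
\end{theorem}
\begin{proof}
Let $I=[100L,101L]$ and $I'=[110L,111L]$. By the prime number theorem, we can choose an integer $L=\Theta(\nu\log\nu)$ such that each interval contains at least $L/(2\ln L)\ge12\nu$ primes. To each of the at most $3\nu$ elements $x$ we assign four primes not used before:
\[
a_x,b'_x\in I,\quad a'_x,b_x\in I',\quad a_x+b_x=a'_x+b'_x.
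\]
This can be done greedily. At least $L/(4\ln L)$ primes remain unused in each interval, and there are only $2L+1$ possible sums, so two unused pairs have the same sum.

For a triple $(x_1,x_2,x_3)$ consider the two lists
\begin{align*}
\text{selected:}&\quad(a_{x_1},a_{x_2},a_{x_3},b_{x_1},b_{x_2},b_{x_3}),\\
\text{unselected:}&\quad(a'_{x_1},a'_{x_2},a'_{x_3},b'_{x_1},b'_{x_2},b'_{x_3}).
\end{align*}
Let $s_i$ and $s'_i$ be their partial sums, and let $\Delta_i=s'_i-s_i$. Then $\Delta_0=\Delta_6=0$, we have $9L\le\Delta_i\le33L$ for $1\le i\le5$, and $\Delta_3,\Delta_4\ge18L$. The \textit{block} of the triple is an interval of length $s_6$, cut at all points $s_i$ and $s'_i$. Concatenate the blocks, let $N$ be their total length, and let $p$ list the lengths of the pieces divided by $N$.

Let $k^*$ contain, for each $x$, one copy of $a_x,b_x$ and $\deg(x)-1$ copies of $a'_x,b'_x$. Its sum is $N$. Put $Q=\Pi(k^*)$. A perfect matching gives an aggregation with parts $k^*$: use the selected list for its triples and the unselected list for the others.

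Conversely, let $k/N\in CA(p)$ and $\Pi(k)=Q$. Since $v_\ell(Q)\le2\ell$ and $Q$ is odd, Lemma \ref{lem:basic} shows that a part divisible by $\ell$ equals $\ell$. Comparing exponents and then sums, we see that $k$ is a permutation of $k^*$. In particular, all parts lie in $[100L,111L]$.

Give level $6j+i$ to the points $s_i,s'_i$ of the $j$-th block. Points on one level are at most $33L$ apart, and points two or more levels apart are at least $167L$ apart. So each segment advances by exactly one level. Moreover, for $1\le i\le4$,
\begin{align*}
s'_{i+1}-s_i&=(s'_{i+1}-s'_i)+\Delta_i\ge118L,\\
s_{i+1}-s'_i&=(s_{i+1}-s_i)-\Delta_i\le93L.
\end{align*}
Hence each block is cut according to one of its two lists. Each $a_x$ occurs once, so the selected triples form a perfect matching.

Finally, $N=\Theta(\nu^2\log\nu)$, so $\sqrt{N/\log N}=\Theta(\nu)$ and Lemma \ref{lem:3dm} applies.
\end{proof}

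\subsection{The Uniform Source}
The preceding proof uses $p$ to restrict the available parts, whereas for $u_N$ every part is available. We proceed in two steps. First, we turn 3DM into the problem of packing distinct primes of size $\nu\log^{O(1)}\nu$ into bins with prescribed sums. Second, we encode the packing problem in $Q$.

A \textit{wire} $w$ is a pair formed by a triple and one of its elements. Its \textit{color} $\kappa(w)$ is $1$, $2$ or $3$, according to the set that contains the element. Choose $B=2^r$ with $3\nu\le B<6\nu$, and put $T=2r+1$. Number the wires from $0$ to $3\nu-1$ in two ways. In the numbering $\varphi_0$ the wires of each triple are consecutive, and in $\varphi_T$ the wires of each element are consecutive.

By Bene\v{s}' theorem \cite{Benes}, every permutation of $\{0,1\}^r$ is a composition of $2r-1$ permutations, each of which alters only one fixed coordinate. The factors can be found in time polynomial in $2^r$. Adding two identity steps, we obtain injections $\varphi_0,\varphi_1,\dots,\varphi_T$ from the wires to $\{0,\dots,B-1\}$ such that each $\varphi_{i+1}-\varphi_i$ takes at most three values.

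A \textit{cell} is a pair $(w,i)$ with $0\le i\le T$, and $i$ is its \textit{layer}. Its \textit{position} is
\[
\xi(w,i)=\begin{cases}\varphi_i(w)&\text{if $i$ is even},\\ B-1-\varphi_i(w)&\text{if $i$ is odd}.\end{cases}
\]
Positions within a layer are distinct. Since $2B^2=2^T$, we can define bits $\beta_i(w)$ by
\begin{equation}\label{eq:S}
S(w)=\xi(w,0)^2+\xi(w,T)^2=\sum_{i=0}^{T-1}2^i\beta_i(w).
\end{equation}
For $i<T$, the \textit{class} of the cell $(w,i)$ is the tuple
\[
\big(i,\ \kappa(w),\ \beta_i(w),\ \xi(w,i)+\xi(w,i+1)\big).
\]
The class of $(w,T)$ is $(T,\kappa(w))$. Each layer has at most $18$ classes, so there are $O(r)$ classes in all. The next lemma writes classes and positions into primes.

\begin{lemma}\label{lem:labels}
Let $L=Br^{30}$. In polynomial time one can find positive integers $D_1,D_2$ and $D_3=D_1+D_2$, and a label $n_c$ for each cell $c$, with the following properties.
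\begin{enumerate}
\item The numbers $n_c$, $n_c+D_1$ and $n_c+D_3$ are primes in $[L,1.2L]$.
\item Take two lists of $d\le3$ cells each, with repetitions allowed, whose label sums differ by at most $3D_3$. Then the lists have the same label sum, the same position sum, and the same multiset of classes.
\end{enumerate}
\end{lemma}
\begin{proof}
The interval $[L,1.2L]$ contains $\Theta(L/r)$ primes. The spans of its triples of consecutive primes add up to at most $0.4L$, so at least half of them are $O(r)$. These triples have $O(r^2)$ possible pairs of gaps. Hence, for some $D_1,D_2=O(r)$, there are $\Omega(L/r^3)$ integers that satisfy property 1.

Put $g=3D_3+1$, and keep those integers that lie in the most frequent residue class modulo $g$. Write them as $n_0+gx$ with $x\in G\subseteq[0,L/g)$. Cover this range by the $J=\lceil L/(gB)\rceil$ \textit{windows} $[jB,(j+1)B)$, $0\le j<J$. We have $J=\Omega(r^{29})$ and $|G|\ge2\delta JB$ for some $\delta=\Theta(r^{-3})$. Call a window \textit{rich} if it contains at least $\delta B$ points of $G$. At least $\delta J=\Omega(r^{26})$ windows are rich.

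We reserve $\lceil2r/\delta\rceil$ rich windows for each class, which makes $F=O(r^5)$ distinct windows. We require that, for each $d\le3$, two different multisets of $d$ reserved indices have sums that differ by at least $3$. The indices can be chosen greedily. Indeed, after cancelling common terms, a violation created by a new index has that index on one side only and involves at most five earlier indices. So only $O(F^5)=O(r^{25})$ indices are excluded at any step.

Let $U$ be a set of positions and fix a rich window. There are at least $\delta B|U|$ pairs $(\xi,x)$ with $\xi\in U$ and $x$ a point of $G$ in the window. The difference $x-\xi$ takes fewer than $2B$ values. Hence some shift moves at least $\delta|U|/2$ members of $U$ to points of $G$ in that window.

For each class, apply this observation to its windows in turn, with $U$ the positions of the cells not yet moved. Since $B(1-\delta/2)^{2r/\delta}<1$, every cell $c$ is moved to a point $x_c\in G$. Put $n_c=n_0+gx_c$. Each window has been used for one class and one shift.

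In property 2, the two label sums are congruent modulo $g>3D_3$, so they are equal. Thus the sums of the $x_c$ are equal, and the sums of the window indices differ by less than $3$. The two multisets of windows therefore coincide. So do the multisets of classes and of shifts, and subtracting the shifts gives equal position sums.
\end{proof}

We now define the packing instance. Each cell $c$ has two \textit{items}, a light one and a heavy one. For colors $1$, $2$ and $3$ they are, respectively,
\[
(n_c,\,n_c+D_1),\quad(n_c+D_1,\,n_c+D_3),\quad(n_c,\,n_c+D_3).
\]
In color $\kappa$ the heavy item exceeds the light one by $D_\kappa$. A cell is determined by its class and position, so Lemma \ref{lem:labels} with $d=1$ shows that all items are distinct. Let $A$ be the set of items.

There are three kinds of \textit{bins}. Each bin has some \textit{own cells} and an \textit{excess}.
\begin{itemize}
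\item For each wire $w$ and each $i<T$, a \textit{link bin} of layer $i$ owns $(w,i)$ and $(w,i+1)$. Its excess is $D_{\kappa(w)}$.
\item For each triple, a bin owns the cells $(w,0)$ of its three wires. Its excess is $D_3$.
\item For each element $x$, a bin owns the cells $(w,T)$ of its wires. Its excess is $D_1$ if $x\in X_1$, $D_2$ if $x\in X_2$, and $(\deg(x)-1)D_3$ if $x\in X_3$.
\end{itemize}
Bins of the last two kinds are \textit{end bins}. The \textit{target} of a bin is the sum of the light items of its own cells plus its excess. Denote the targets by $t_1,\dots,t_m$, where $m=O(Br)$. A \textit{packing} is any partition of $A$ into sets $A_1,\dots,A_m$ with sums $t_1,\dots,t_m$. It need not respect ownership.

Every cell is owned by two bins. The excesses total $2T\nu D_3$ over link bins, $\nu D_3$ over triples, and $\nu D_3$ over elements. The differences between heavy and light items total $2(T+1)\nu D_3$. Therefore
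\begin{equation}\label{eq:balance}
\sum_{j=1}^m t_j=\sum_{a\in A}a.
\end{equation}

\begin{lemma}\label{lem:pack}
A packing exists if and only if the 3DM instance has a perfect matching.
\end{lemma}
\begin{proof}
Suppose that a perfect matching is given. Direct a wire toward its triple if it has color $3$ and the triple is in the matching, or if it has color $1$ or $2$ and the triple is not. Direct all other wires toward their elements. Each cell gives its heavy item to the owner lying in the direction of its wire, and its light item to the other owner. Every bin then receives its target.

Conversely, consider a packing. The target of a bin with $d$ own cells is a sum of one item from each of them. All items lie in $[L,1.2L]$ and $d\le3$, so the bin holds exactly $d$ items. Each item exceeds the label of its cell by an amount in $[0,D_3]$. By Lemma \ref{lem:labels}, the cells of these $d$ items have the same classes, position sum and label sum as the own cells. In particular they have the same colors. Hence the numbers $D_\kappa$ of the heavy items in the bin add up to its excess.

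\textit{Link bins.} The link bin that owns $(w,i)$ and $(w,i+1)$ holds an item of a cell $(w',i)$ in the class of $(w,i)$, and an item of a cell $(w'',i+1)$. We have
\begin{align*}
\xi(w',i)+\xi(w'',i+1)&=\xi(w,i)+\xi(w,i+1)\\
&=\xi(w',i)+\xi(w',i+1),
\end{align*}
where the second equality holds because the classes agree. Hence $w''=w'$, and we say that $w'$ \textit{occupies} the bin. Let $f_i(w)$ be the number of link bins of layer $i$ occupied by $w$. Since $\beta_i(w')=\beta_i(w)$, summing over these bins gives
\begin{equation}\label{eq:bits}
\sum_w f_i(w)\beta_i(w)=\sum_w\beta_i(w).
\end{equation}
For $0<i<T$, both items of $(w,i)$ lie in link bins, so $f_{i-1}(w)+f_i(w)=2$. Thus $f_i(w)=1+(-1)^i\varepsilon(w)$ for some integer $\varepsilon(w)$. By (\ref{eq:bits}), $\sum_w\varepsilon(w)\beta_i(w)=0$ for every $i<T$, and (\ref{eq:S}) yields
\begin{equation}\label{eq:squares}
\sum_w(1-\varepsilon(w))S(w)=\sum_wS(w).
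\end{equation}

\textit{End bins.} Since $T-1$ is even, each of $(w,0)$ and $(w,T)$ has $1-\varepsilon(w)$ items in end bins. So the left side of (\ref{eq:squares}) is the sum of the squared positions of all items held by end bins. The right side is the same sum for their own cells.

The $d$ own cells of an end bin have consecutive positions. The items it holds come from the same layer and have the same position sum. No position occurs three times, as a cell has only two items. Under these conditions, the consecutive positions are the unique minimizer of the sum of squares. This is clear for $d\le2$. For $d=3$, the deviations from the middle position are integers with sum zero, not all zero. Their squares add up to at least $2$, with equality only for $-1,0,1$.

By (\ref{eq:squares}), every end bin attains this minimum, so it holds one item from each of its own cells. It follows that $\varepsilon(w)=0$ for all $w$.

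\textit{The matching.} Each wire now occupies $T$ link bins, and each of them holds exactly one heavy item. The wire has $T+1$ heavy items, so exactly one of its two end bins receives a heavy item from it. The bin of a triple has excess $D_3=D_1+D_2$, so the colors of its heavy items form the set $\{3\}$ or the set $\{1,2\}$. Select the triple in the first case.

An element of $X_1\cup X_2$ receives a heavy item precisely from the wires of selected triples, and its excess requires exactly one heavy item. An element of $X_3$ receives a light item precisely from the wires of selected triples, and its excess requires exactly one light item. The selected triples therefore form a perfect matching.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
\textsc{Entropy Recognition} is NP-complete. Under ETH, it cannot be solved in time $2^{O(N^{1/3}/\log^{21}N)}$.
\end{theorem}
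\begin{proof}
Take the packing instance above, and note that $t_j<4L$ for all $j$. The interval $(4L,6L)$ contains $\Theta(L/r)$ primes, and sums of two of them take at most $4L$ values. Hence some $C\in(8L,12L)$ is a sum of two distinct such primes in $\Omega(L/r^2)$ ways, which is more than $m$. Different representations use disjoint pairs. Give each bin $j$ its own pair $b_j,b'_j$ with $b_j+b'_j=C$, and set
\[
N=C\sum_{a\in A}a,\qquad
Q=\prod_{a\in A}a^{aC}\prod_{j=1}^m b_j^{\,b_jt_j}(b'_j)^{b'_jt_j}.
\]
The exponents of the primes in $A$ add up to $N$. By (\ref{eq:balance}), so do the exponents of the bin primes $b_j,b'_j$. In particular, $Q\le(7.2L^2)^N<N^N$.

Given a packing, take the parts $ab_j$ and $ab'_j$ for each $j$ and each $a\in A_j$. Their sum is $N$, and (\ref{eq:e}) gives $\Pi(k)=Q$.

Conversely, let $k$ have sum $N$ and $\Pi(k)=Q$. All primes of $Q$ are at least $L$, and all exponents are below $24L^2<L^3$. By item 2 of Lemma \ref{lem:basic}, each part has at most two prime factors. By item 3, $\sum_ik_i\,\omega(k_i)=2N$, so each part has exactly two.

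A part divisible by $b\in\{b_j,b'_j\}$ is at most $bt_j<4Lb$, so its other prime factor lies in $A$. The parts divisible by a bin prime thus add up to the sum of the exponents of the bin primes, which is $N$. Hence every part is the product of a member of $A$ and a bin prime.

Fix $a\in A$. Since $e_a=aC$, the bin primes that multiply $a$ add up to $C$, counted with multiplicity. One bin prime is too small and three are too large. So there are two, and they are $b_j$ and $b'_j$ for a single $j$. Put $a$ in $A_j$. Then
\[
b_jt_j=e_{b_j}=b_j\sum_{a\in A_j}a,
\]
and we have a packing.

By Lemma \ref{lem:pack}, we have a polynomial-time reduction from 3DM. It has $N=\Theta(|A|L^2)=\Theta(\nu^3\log^{61}\nu)$, so $N^{1/3}/\log^{21}N=o(\nu)$. Lemma \ref{lem:3dm} completes the proof.
\end{proof}

\begin{remark}
A small example shows how different packings give the same entropy. Take items with $5+13=7+11$ and bin primes with $19+47=23+43$. The two ways of assigning the pairs of items to the bins give
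\begin{align*}
&(95,235,247,611,161,301,253,473),\\
&(115,215,299,559,133,329,209,517).
\end{align*}
Both lists have sum $2376$ and the same value of $\Pi$.
\end{remark}

\begin{remark}
The lower bounds also apply to finding an optimal aggregation when the budget is a rational number written in binary. Distinct values of $R(N,\cdot)$ differ by at least $\frac1N\log_2(1+N^{-N})\ge N^{-N-1}$. Hence every budget in $[R(N,Q),R(N,Q)+N^{-N-1})$ allows the same aggregations. A rational number in this interval with $O(N\log N)$ bits can be computed in polynomial time.
\end{remark}

\section{Conclusions and Open Problems}
We have characterized the budgets met by some uniform source, estimated their number for each $N$, and shown that recognizing them is NP-complete. Under ETH, the exponent of the recognition time is determined up to logarithmic factors for the uniform source, and up to a constant factor for arbitrary $N$-types. These lower bounds use budgets of high precision and concern exact solutions only.

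We have not tried to reduce the power of the logarithm in Theorem \ref{th:main}. A larger gap remains for computing $OPT(u_N,R)$ when the budget need not be met. For that problem, Theorems \ref{th:dp} and \ref{th:main} place the power of $N$ in the exponent between $1/3$ (under ETH) and $1/2$, and its true value is open.

\end{document}
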